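# Distributed Selfish Load Balancing with Arbitrary Speeds: The Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Subject:** Distributed Algorithms

## Abstract

We study $m$ selfish tasks of unit weight on a connected network of $n$ processors with speeds in $[1,s_{\max}]$. In the protocol of Berenbrink, Hoefer and Sauerwald, all tasks probe a random neighbor in parallel. A task takes an improving move with a probability that is scaled down by a damping factor $\alpha$. The bound of Adolphs and Berenbrink for reaching an exact Nash equilibrium needs all speeds to be multiples of a granularity $\epsilon$, and both $\alpha$ and the running time grow with $1/\epsilon$.

We determine how much damping is needed in the worst case when speeds are bounded. If the speeds are arbitrary reals with $k$ distinct values, then $\alpha=4ks_{\max}$ gives an expected convergence time polynomial in $n$, $s_{\max}$ and $\ln m$. Conversely, let $\alpha\ge4$, let $n$ be large enough, and let $m$ be a multiple of $n$. We construct a network with $O(\alpha)$ distinct speeds in $[1,5/4]$ on which the expected time is at least $n^{-O(1)}\exp(\Omega(n/(\alpha\ln\alpha)))$ from every non-equilibrium state. So for such speeds the worst case changes from exponential to polynomial at $\alpha=\Theta(k)$. We also show that no memoryless monotone rule based on the two loads and speeds, with migration probabilities at most $1/8$, converges in time polynomial in $n$, $m$ and $\ln(1/\epsilon)$.

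## 1 Introduction

In selfish load balancing, every task decides for itself whether to leave its processor for a neighboring one. If the tasks take turns, each improving move lowers a potential, and the system ends in a Nash equilibrium. In a distributed system the tasks move concurrently. Two moves that are improving on their own can then be harmful together. Protocols control this effect by damping the migration probabilities.

Berenbrink, Hoefer and Sauerwald [6] introduced such a protocol for general networks, and Adolphs and Berenbrink [3] sharpened its analysis. A damping factor of $4s_{\max}$ suffices for approximate balance with any speeds. For exact equilibria, [3] assumes that the speeds have granularity $\epsilon$, raises the damping to $4s_{\max}/\epsilon$, and obtains a bound proportional to $1/\epsilon^2$. The authors warn that convergence may be arbitrarily slow without such an assumption.

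This leaves two questions. Can exact equilibria be reached quickly for all real speeds? Is the extra damping needed by the protocol, or only by its analysis?

We show that the granularity assumption can be dropped, but that the extra damping is needed. Without it, concurrent moves can create new imbalance as fast as selfish moves remove it. The system then stays active for an exponential time, although every move is strictly improving when it is chosen and the speeds are almost equal.

### 1.1 Model and New Results

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree $\Delta$. The second smallest eigenvalue of its Laplacian is $\lambda_2$, and $\lambda_2\ge4/n^2$ by [13]. We write $d_{ij}=\max\{\deg(i),\deg(j)\}$.

Processor $i$ has a real speed $s_i$. The smallest speed is $1$ and the largest is $s_{\max}$. The speeds have *granularity* $\epsilon$ if they are all integer multiples of $\epsilon$. There are $m\ge1$ tasks, **all of unit weight**. In state $x$, processor $i$ holds $x_i$ tasks and has load $\ell_i=x_i/s_i$.

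A move from $i$ to a neighbor $j$ is *improving* if $\ell_i-\ell_j>1/s_j$. A state without improving moves is a *Nash equilibrium*, and $T$ is the first time such a state is reached. The protocol of [3, 6] is Algorithm 1 in Section 3. Its migration probabilities are proportional to $1/\alpha$.

#### 1.1.1 The Damping Threshold

**Theorem 1.1.** *Suppose the speeds take $k$ distinct real values, and let $\alpha\ge4ks_{\max}$. From every initial state, Algorithm 1 satisfies*
$$\mathbf E[T]=O(\alpha\tau),\qquad\text{where}\quad \tau=\frac{\Delta s_{\max}}{\lambda_2}\ln m+\frac{kn\Delta^2s_{\max}^3}{\lambda_2}.$$
*The same holds for every fixed schedule of damping factors in $[4ks_{\max},\alpha]$.*

Since $k\le n$, the choice $\alpha=4ks_{\max}$ gives a bound polynomial in $n$, $s_{\max}$ and $\ln m$. Our main result is the converse.

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\alpha\ge4$ and $n\ge c_1\alpha\ln\alpha$, and let $m$ be a multiple of $n$. There is a network with $n$ processors, at most $c_1\alpha$ distinct speeds, $s_{\max}=1+n/(4m)$ and granularity at least $n/(c_1\alpha m)$, on which Algorithm 1 satisfies*
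$$\mathbf E[T]\ \ge\ \frac{c_2}{n^4}\exp\Big(\frac{c_2\,n}{\alpha\ln\alpha}\Big)$$
*from every initial state that is not a Nash equilibrium.*

The two theorems give the following at once.

**Corollary 1.3.** *Consider Algorithm 1 with speeds in $[1,5/4]$.*

1. *With $\alpha=4s_{\max}$, the expected convergence time can be $e^{\Omega(n)}$.*
2. *Fix $k$ and allow at most $k$ distinct speeds. For $\alpha=5k$ the expected time is polynomial in $n$ and $\ln m$ on every network. For $4\le\alpha\le k/c_1$ it can be exponential in $n$.*
3. *Allow any number of speeds. For $\alpha=5n$ the expected time is polynomial on every network. For $4\le\alpha=o(n/\ln^2n)$ it is superpolynomial on some networks with $m=n$.*

For $m=n$, the slow instances have granularity $\Omega(1/\alpha)$. So the factor $1/\epsilon$ in the damping of [3] is necessary up to a constant.

When neighboring loads differ by $O(1)$, a round contains $O(n/\alpha)$ migrations in expectation. Part 3 therefore says that a polynomial worst-case guarantee forces the protocol to be almost sequential near equilibrium.

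**Table 1.** Expected time to an exact Nash equilibrium. Terms in $\ln m$ are omitted.

| Source | Speeds | Damping | Time |
|---|---|---|---|
| [3] | granularity $\epsilon$ | $4s_{\max}/\epsilon$ | $O(\epsilon^{-2}n\Delta^2s_{\max}^4/\lambda_2)$ |
| Theorem 1.1 | $k$ real values | $4ks_{\max}$ | $O(k^2n\Delta^2s_{\max}^4/\lambda_2)$ |
| Theorem 1.2 | $O(\alpha)$ values in $[1,5/4]$ | $\alpha\ge4$ | at least $n^{-O(1)}e^{\Omega(n/(\alpha\ln\alpha))}$ on some networks |

The networks of Theorem 1.2 are built for the purpose, and their degrees grow with $n$. We claim no lower bound for rings, tori or hypercubes. The constants are far from optimized.

#### 1.1.2 Other Migration Rules

One might hope to avoid the problem with a different formula for the migration probability. A *rule* is a function $\varphi(x,s,x',s')\in[0,1/8]$ that is nondecreasing in $x$ and vanishes unless $x/s>(x'+1)/s'$. Under this rule, a task on $i$ samples a uniform neighbor $j$ and migrates with probability $(\deg(i)/d_{ij})\,\varphi(x_i,s_i,x_j,s_j)$. Algorithm 1 with a fixed $\alpha\ge8$ is an example.

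**Theorem 1.4.** *Fix a rule, and let $1/\epsilon$ be a sufficiently large integer. For speeds in $[1,5/4]$ of granularity $\epsilon$, at least one of the following holds.*

1. *Some instance with three processors and at most six tasks has $\mathbf E[T]=\Omega(\epsilon^{-1/5})$.*
2. *For all large $n$, some instance with $m=n$ has $\mathbf E[T]\ge e^{cn}$, where $c>0$ does not depend on $n$.*

*Hence no rule has expected convergence time polynomial in $n$, $m$ and $\ln(1/\epsilon)$.*

For such speeds, this barrier disappears if the tasks know $n$ (Theorem 1.1) or the round number (Corollary 3.5).

**Outline.** Section 2 fixes notation. Section 3 proves the upper bound, Section 4 the lower bound, and Section 5 the result on general rules. The lemmas of Sections 3 and 4 are proved in the appendix.

### 1.2 Related Work

The closest works are [6], which treats integer speeds, and [3]. Both first reduce a quadratic potential geometrically and then show an additive drop of a second potential. Our upper bound follows this plan, and Lemma 3.1 is their first step.

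For the second step we replace loads by ranks. This idea is due to Ieong et al. [11] and was extended to matroid congestion games by Ackermann, Röglin and Vöcking [2]. Those papers treat sequential moves. Here we must also bound the effect of simultaneous moves on the ranks.

For identical processors on the complete graph, Berenbrink et al. [5] prove convergence in time $O(\log\log m+n^4)$. They also give an exponential lower bound for a variant that allows moves without strict gain. In that variant tasks keep moving at an equilibrium, whereas our equilibria are absorbing. Even-Dar and Mansour [9] handle speeds using global information. Ackermann et al. [1] use damping against overshooting in general congestion games. Coordinated algorithms for locally balanced states on identical processors appear in [7, 10].

The behavior in Theorem 1.2 resembles the slow phase of activated random walks [4], where a conserved particle system takes exponentially long to stop. We use no results from that area.

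## 2 Notation and Preliminaries

Let $\bar\ell=m/\sum_is_i$ and $e_i=x_i-s_i\bar\ell$. As in [3], let $\Psi_0(x)=\sum_ie_i^2/s_i$.

When we analyze one round, $x$ is the current state and $X'$ is the next one. All expectations are then conditional on the past. The *flow* $f_{ij}$ is the expected number of tasks moving from $i$ to $j$. At most one of $f_{ij}$ and $f_{ji}$ is positive. We set $F_i=\sum_j(f_{ij}+f_{ji})$. The actual numbers of arrivals at $i$ and departures from $i$ are $y_i^+$ and $y_i^-$. Finally, $(y)_+=\max\{y,0\}$.

We use standard facts on negatively associated (NA) random variables.

**Lemma 2.1** ([8, 12]).

1. *If balls are thrown into bins independently, with arbitrary distributions, then the bin counts are NA.*
2. *A union of independent NA families is NA. Functions of disjoint subfamilies of an NA family are NA if all are nondecreasing or all are nonincreasing.*
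3. *If $W=\sum W_i$ and the $W_i$ are NA, then $\mathbf E[e^{\theta W}]\le\prod\mathbf E[e^{\theta W_i}]$ for all real $\theta$.*

In particular, if the $W_i$ lie in $[0,1]$, then the Chernoff bounds apply to $W$, and
$$\mathbf E[e^{-W}]\le e^{-\mathbf E[W]/2},\qquad \mathbf E[e^{W}]\le e^{2\mathbf E[W]}.\tag{1}$$

## 3 Convergence Under Strong Damping

> **Algorithm 1** ([3, 6]). In every round, each task independently does the following. Let $i$ be its processor. It samples a neighbor $j$ uniformly at random. If the move to $j$ is improving, it migrates with probability
> $$\frac{\deg(i)}{d_{ij}}\cdot\frac{\ell_i-\ell_j}{\alpha\,(1/s_i+1/s_j)\,x_i}.$$

For an improving move this gives
$$f_{ij}=\frac{\ell_i-\ell_j}{\alpha\,d_{ij}\,(1/s_i+1/s_j)}.\tag{2}$$

### 3.1 Reaching Approximate Balance

Up to constants, the first lemma is the spectral estimate of [3].

**Lemma 3.1.** *Let $\alpha\ge4$ and $\psi=2n\Delta s_{\max}/\lambda_2$. Then*
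$$\mathbf E[\Psi_0(X')]-\psi\le\Big(1-\frac{\lambda_2}{2\alpha\Delta s_{\max}}\Big)\big(\Psi_0(x)-\psi\big).$$

### 3.2 Reaching an Exact Equilibrium

An improving move may gain arbitrarily little load. We measure its gain by the number of possible load values that it passes.

**Definition 3.2.** The *rank* of $y\ge0$ is $\rho(y)=\sum_s\lfloor sy\rfloor$, where $s$ ranges over the $k$ distinct speeds. Let
$$\Gamma_i(h)=\sum_{c=1}^{h}\big(\rho(c/s_i)-\rho(\bar\ell)\big),\qquad \Psi_*(x)=\sum_i\big(\Gamma_i(x_i)-\Gamma_i(\lfloor s_i\bar\ell\rfloor)\big).$$

**Lemma 3.3.** *Every state satisfies $0\le\Psi_*(x)\le2ks_{\max}(\Psi_0(x)+n)$.*

**Lemma 3.4.** *If $\alpha\ge4ks_{\max}$ and $x$ is not a Nash equilibrium, then*
$$\Psi_*(x)-\mathbf E[\Psi_*(X')]\ge\frac1{4\alpha\Delta s_{\max}}.$$

**Proof of Theorem 1.1.** Initially $\Psi_0\le m^2$. The value $\psi$ does not depend on the damping, and $\lambda_2\le2\Delta$. By Lemma 3.1, after $t_0=\lceil4\alpha\Delta s_{\max}\ln m/\lambda_2\rceil$ rounds we have $\mathbf E[\Psi_0]\le\psi+1$. Lemma 3.3 then gives $\mathbf E[\Psi_*]\le2ks_{\max}(\psi+1+n)$.

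For each $t\ge t_0$, Lemma 3.4 shows that the next round lowers $\mathbf E[\Psi_*]$ by at least $\Pr[T>t]/(4\alpha\Delta s_{\max})$. Summing over $t$ and using $\Psi_*\ge0$ yields
$$\mathbf E[T]\le t_0+8\alpha k\Delta s_{\max}^2(\psi+1+n)=O(\alpha\tau).\qquad\square$$

**Corollary 3.5.** *If round $t$ uses the damping factor $\max\{4,\sqrt t\}$, then $\mathbf E[T]=O(\tau^2)$.*

*Proof.* Let $t$ be at least a large constant times $\tau^2$. In rounds $t,\dots,2t-1$ the damping lies in $[4ks_{\max},\sqrt{2t}]$. By Theorem 1.1 and Markov's inequality, these rounds reach an equilibrium from any state with probability at least $3/4$. Sum over successive doublings of $t$. $\square$

## 4 Exponential Time Under Weak Damping

Suppose the speeds increase very slightly along a path of length $L$. One extra task on an otherwise level path then travels towards the fast end, and one missing task travels towards the slow end. At each step, with probability $\Theta(1/\alpha)$, two tasks act on the same incentive. This creates a new surplus and a new deficit. If $L$ is much larger than $\alpha$, imbalance multiplies.

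Two things could stop this growth. Surpluses and deficits may cancel on the way, or they may pile up at the ends. Our network sends them along separate lanes, and it widens the lanes towards the ends.

### 4.1 The Network

Let $m=wn$ for an integer $w\ge1$, and write $z_i=x_i-w$. Processor $i$ is *neutral* if $z_i=0$.

**Definition 4.1.** Let $L\ge3$ be an integer and $0<\epsilon\le1/(8wL)$. The processors are divided into classes
$$A_1,\dots,A_L,\qquad B_0,\dots,B_{L-1},\qquad C_1,\dots,C_{L-1}.$$
For $1\le r<L$, the pairs $A_rA_{r+1}$, $B_{r-1}B_r$, $A_rC_r$ and $B_rC_r$ are *linked*. The pair $A_LB_0$ is also linked. Two processors are adjacent exactly if their classes are linked. The speed is $1+r\epsilon$ in $B_r$, $1+L\epsilon$ in $C_r$, and $1+(L+r)\epsilon$ in $A_r$.

The *index* of a class is its subscript, except that $A_L$ has index $L-1$ and $B_0$ has index $1$. For a class of index $r$, put $a=1-r/L$ and $b=r/L$. The size $n_u$ of each class $u$ satisfies
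$$N\le ab\,n_u\le2N$$
for a common real parameter $N\ge1$.

Let $\sigma=\sum_u1/(ab)=\Theta(L\ln L)$. For every $n\ge3\sigma/2$ we can take $N=2n/(3\sigma)$. Indeed, $N/(ab)\ge4$, so the smallest permitted total size is at most $5N\sigma/4\le n$, and the largest is at least $7N\sigma/4\ge n$. Thus $N=\Theta(n/(L\ln L))$. We write $M=|B_0|$ and note that $M\ge LN$.

**Lemma 4.2.**

1. *If $u$ is the class of either end of an edge $ij$, then $n_u\le d_{ij}\le33n_u$.*
2. *Suppose $z_i\le1$ or $z_j\le0$. The move from $i$ to a neighbor $j$ is improving if and only if either $z_i-z_j\ge2$, or $z_i-z_j=1$ and $s_j>s_i$.*
3. *The only Nash equilibrium is $z=0$.*

Our argument uses only a few properties of the protocol.

**Definition 4.3.** Let $0<q\le p\le1/4$. In a *$(q,p)$-protocol*, the tasks act independently in each round and make only improving moves. Tasks on the same processor use the same probabilities. The flows satisfy
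$$f_{ij}\le p\,\frac{|z_i|+|z_j|}{d_{ij}}.$$
Moreover, if the move is improving and $z_i\ge0\ge z_j$, then
$$f_{ij}\ge q\,\frac{|z_i|+|z_j|}{d_{ij}}.$$

**Proposition 4.4.** *There are absolute constants $\eta_0,c>0$ such that the following holds. Let $\eta=\eta_0q/p$ and $L=\lceil1/(q\eta^4)\rceil$. On the network of Definition 4.1, every $(q,p)$-protocol started at $z\ne0$ satisfies*
$$\mathbf E[T]\ge\frac{\exp(c\,\eta^{14}N)}{512\,n^4}.$$

We use these parameters from now on, with $\eta_0$ sufficiently small. Constants hidden by $O$ and $\Omega$ in the lemmas below are absolute and do not depend on $\eta_0$.

Let $\bar z$ be the largest average of $|z_i|$ over a class. Every neighborhood is a union of classes, so
$$F_i\le p\,(|z_i|+\bar z).\tag{3}$$

### 4.2 A Potential That Tends to Grow

**Definition 4.5.** Each class has two coefficients.

| | $A_r$, $r<L$ | $C_r$ | $B_r$, $r>0$ | $A_L$ | $B_0$ |
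|---|---|---|---|---|---|
| $\omega^+$ | $a$ | $\eta a$ | $\eta^2a$ | $0$ | $\eta^3a$ |
| $\omega^-$ | $\eta^2b$ | $\eta b$ | $b$ | $\eta^3b$ | $0$ |

The *value* of a processor with deviation $z$ is
$$\begin{cases}\eta^3a\,(z-1)&z\ge2,\\ \omega^+&z=1,\\ 0&z=0,\\ \omega^-&z=-1,\\ \eta^3b\,(|z|-1)&z\le-2.\end{cases}$$
There are three kinds of non-neutral processors.

- A *runner* has $z=1$ in some $A_r$ with $r<L$, or $z=-1$ in some $B_r$ with $r>0$.
- A *parked* processor has $z=1$ in $A_L$, or $z=-1$ in $B_0$.
- All other non-neutral processors are *stray*.

Let $R$ be the number of runners. Let $P$ and $H$ be the numbers of parked processors in $A_L$ and $B_0$, respectively, and let $\nu=H/M$. The potential is
$$U(x)=\sum_i\operatorname{value}(i)+\frac{H^2}{ML}.$$
A state is *sparse* if $U(x)\le\eta^{11}N$.

Each kind of processor has its own source of growth. A runner loses $1/L$ per step but sometimes creates a new surplus and deficit. A stray deviation gains a factor of at least $1/\eta$ when it moves towards its own lane. Parked deviations cancel across the link $A_LB_0$, and simultaneous cancellations create new strays.

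**Lemma 4.6.** *In a sparse state $\bar z\le1/8$. Moreover, in every class $u$ the sum of $|z_i|$ over the non-parked processors is at most $2\eta^8n_u$.*

To account for one round, we give each non-neutral processor a *price*. It is $\eta^3a$ if $z\ge2$ and $\eta^3b$ if $z\le-2$. If $|z|=1$, the price equals the value, except that a parked processor in $B_0$ has price $2\nu/L$. Set
$$S=\sum_{i\text{ stray}}|z_i|\operatorname{price}(i).$$

A migration *pays* the price of each of its non-neutral ends. If its target is neutral, it *earns* $\omega^+$ of the target. If its source is neutral, it earns $\omega^-$ of the source. All these terms refer to the state at the start of the round. We define five random variables.

- $I$ is the total earned by migrations with a stray end.
- $Z$ is $1/L$ times the number of migrations between a runner and a neutral processor, plus the total paid by all other migrations.
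- $D^+$ counts the processors in $A_1,\dots,A_L$ with $z_i=1$, $y_i^-\ge2$ and $y_i^+=0$.
- $D^-$ counts the runners with $z_i=-1$, $y_i^+\ge2$ and $y_i^-=0$.
- $Y=\sum_{j\text{ neutral}}(y_j^++y_j^--1)_+$.

**Lemma 4.7.** *Every outcome of a round satisfies*
$$U(X')-U(x)\ge I+\tfrac12\eta^3(D^++D^-)-Z-2Y.$$

**Lemma 4.8.** *In a sparse state, put $Q=\eta^3q^2(R+P\nu^2)$. Then*
$$\mathbf E[I]\ge\frac{pS}{66\eta_0},\qquad \eta^3\,\mathbf E[D^++D^-]=\Omega(Q),$$
$$\mathbf E[Z]\le3pS+4\eta_0Q,\qquad \sum_{j\text{ neutral}}F_j^2\le8\eta_0(pS+Q).$$

For small $\eta_0$ the expected gains exceed the expected losses. This carries over to an exponential moment.

**Lemma 4.9.** *If $x$ is sparse, then $\mathbf E[e^{-U(X')/7}]\le e^{-U(x)/7}$.*

It remains to exclude a sudden collapse from a state that is not sparse.

**Lemma 4.10.** *If $x$ is not sparse, then $\mathbf E[e^{-U(X')/7}]\le\zeta$, where $\zeta=2\exp(-c\eta^{14}N)$ and $c>0$ is absolute.*

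### 4.3 The Lower Bound

**Proof of Proposition 4.4.** Let $X^t$ be the state after $t$ rounds. Lemmas 4.9 and 4.10 give
$$\mathbf E[e^{-U(X^t)/7}]\le e^{-U(X^0)/7}+t\zeta.$$
The equilibrium is absorbing and has $U=0$. Hence the right side also bounds $\Pr[T\le t]$.

Since $\sum_iz_i=0$ and $z\ne0$, some processor initially has $z_i<0$. Using $\eta^{-4}\le L\le n$ and $M\le n$, we get
$$U(X^0)\ge\min\{\eta^3/L,\ 1/(ML)\}\ge n^{-2}.$$
Therefore $\Pr[T>t]\ge1/(8n^2)-t\zeta$. Take $t=1/(16n^2\zeta)$ and use $\mathbf E[T]\ge t\Pr[T>t]$. $\square$

**Proof of Theorem 1.2.** On any network of Definition 4.1, equation (2) reads
$$\alpha\,d_{ij}f_{ij}=\frac{z_is_j-z_js_i+w(s_j-s_i)}{s_i+s_j}.$$
The ratios $s_i/(s_i+s_j)$ and $s_j/(s_i+s_j)$ lie in $[4/9,5/9]$. The term containing $w$ has absolute value at most $1/8$. Every improving move has $|z_i|+|z_j|\ge1$. Since $5/9+1/8\le1$ and $4/9-1/8\ge1/4$, Algorithm 1 is a $(q,p)$-protocol with $p=1/\alpha$ and $q=1/(4\alpha)$.

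Thus $\eta=\eta_0/4$ is an absolute constant, $L=\Theta(\alpha)$ and $N=\Theta(n/(\alpha\ln\alpha))$. Choose $\epsilon=1/(8wL)$. There are $2L+1$ speeds, all multiples of $\epsilon$, and the largest is $1+1/(4w)$. Proposition 4.4 gives the claim. $\square$

## 5 General Migration Rules

**Proof of Theorem 1.4.** Let $q$ be the minimum of $\varphi(x,s,x',s')$ over all improving moves with $x\le3$ and $x'\le1$, where $s,s'\in[1,5/4]$ are multiples of $\epsilon$. Let $c_3$ be a large absolute constant.

Suppose first that $q\le c_3\epsilon^{1/5}$, and let $(x,s,x',s')$ attain the minimum. Take a path of three processors with speeds $1,s,s'$ that hold $x-1,x,x'$ tasks, in this order. The only improving move leads from the middle processor to the last one. In each round some task takes it with probability at most $3q$. Hence $\mathbf E[T]\ge1/(3q)$, which is infinite if $q=0$. This is the first alternative.

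Now suppose that $q>c_3\epsilon^{1/5}$. A move with $x=3$ and $x'\le1$ is always improving. By monotonicity, $\varphi\ge q$ for all improving moves with $x'\le1$.

Take $w=1$ in Definition 4.1. The flow is $f_{ij}=x_i\varphi/d_{ij}$. Every improving move has $x_i\le2(|z_i|+|z_j|)$. If $z_i\ge0\ge z_j$, we also have $x_i\ge|z_i|+|z_j|$. So the rule is a $(q,1/4)$-protocol.

Proposition 4.4 uses $L=O(q^{-5})$. For large $c_3$ this is at most $1/(8\epsilon)$, so the network can be built with the given $\epsilon$. With $q$ fixed, $N$ is linear in $n$, and the second alternative follows.

Finally, either the second alternative holds for some $\epsilon$, or the first holds for all large $1/\epsilon$. Each case excludes a bound polynomial in $n$, $m$ and $\ln(1/\epsilon)$. $\square$

## A Proofs from Section 3

Write $g_{ij}=\ell_i-\ell_j$ and $v_{ij}=1/s_i+1/s_j$. Let $\tilde E$ be the set of improving pairs $(i,j)$. By Cauchy–Schwarz and (2),
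$$\sum_i\frac{F_i^2}{s_i}\le\sum_{\tilde E}f_{ij}^2d_{ij}v_{ij}=\frac1\alpha\sum_{\tilde E}f_{ij}g_{ij}.\tag{4}$$

**Proof of Lemma 3.1.** The change of $x_i$ is a signed sum of independent indicators, so its second moment is at most $F_i+F_i^2$. Expanding $\Psi_0$ and using (4), we obtain
$$\Psi_0(x)-\mathbf E[\Psi_0(X')]\ge\sum_{\tilde E}\frac1{\alpha d_{ij}}\Big(\frac{7g_{ij}^2}{4v_{ij}}-g_{ij}\Big)\ge\sum_E\frac1{\alpha d_{ij}}\Big(\frac{g_{ij}^2}{v_{ij}}-v_{ij}\Big).$$
The second step uses $3g^2/(4v)-g+v\ge0$ on $\tilde E$ and $|g_{ij}|\le v_{ij}$ on the other edges.

We have $\sum_Ev_{ij}/d_{ij}\le n$ and $d_{ij}v_{ij}\le2\Delta$. Furthermore,
$$\sum_Eg_{ij}^2\ge\lambda_2\min_y\sum_i(\ell_i-y)^2\ge\frac{\lambda_2}{s_{\max}}\min_y\sum_is_i(\ell_i-y)^2=\frac{\lambda_2}{s_{\max}}\Psi_0(x).$$
So the expected drop is at least $\lambda_2\Psi_0(x)/(2\alpha\Delta s_{\max})-n/\alpha$, which is the claim. $\square$

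**Proof of Lemma 3.3.** The rank is nondecreasing, so $\Gamma_i$ is minimized at $\lfloor s_i\bar\ell\rfloor$. This gives $\Psi_*\ge0$. The rank also satisfies
$$|\rho(y)-\rho(y')|\le k\,(s_{\max}|y-y'|+1).\tag{5}$$
The contribution of processor $i$ has at most $|e_i|+1$ terms, each with $|c/s_i-\bar\ell|\le|e_i|/s_i$. By (5) it is at most $ks_{\max}(|e_i|+1)^2/s_i\le2ks_{\max}(e_i^2/s_i+1)$. Sum over $i$. $\square$

**Proof of Lemma 3.4.** For $(i,j)\in\tilde E$ let $\gamma_{ij}=\rho(\ell_i)-\rho(\ell_j+1/s_j)$. Every speed contributes a nonnegative amount to this difference. The speed $s_i$ contributes an integer that is at least $s_i(g_{ij}-1/s_j)>0$. Hence $\gamma_{ij}\ge\max\{1,g_{ij}-1\}$, and so $g_{ij}\le2\gamma_{ij}$.

By (5), consecutive values of $\rho(c/s_i)$ differ by at most $2ks_{\max}/s_i$. Carry out all departures first and then all arrivals. The terms $\rho(\bar\ell)$ cancel, and
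$$\Psi_*(X')-\Psi_*(x)\le\sum_i\Big[y_i^+\rho\big(\ell_i+\tfrac1{s_i}\big)-y_i^-\rho(\ell_i)+\frac{2ks_{\max}}{s_i}\Big(\binom{y_i^+}2+\binom{y_i^-}2\Big)\Big].$$
A sum $y$ of independent indicators satisfies $\mathbf E\binom y2\le(\mathbf E y)^2/2$. By (4), the expected drop is therefore at least
$$\sum_{\tilde E}f_{ij}\Big(\gamma_{ij}-\frac{ks_{\max}}\alpha g_{ij}\Big)\ge\frac12\sum_{\tilde E}f_{ij}\gamma_{ij}.$$
The set $\tilde E$ is nonempty, and each of its pairs has $f_{ij}\ge s_i/(\alpha\Delta(s_i+s_j))\ge1/(2\alpha\Delta s_{\max})$. $\square$

## B Proofs from Section 4

**Proof of Lemma 4.2.** (1) For linked classes, the products $ab$ differ by a factor of at most $2$. Their sizes therefore differ by a factor of at most $4$. Each class has at most three links. If $j$ lies in class $u$, it follows that $\deg(j)\le12n_u$ and $n_u\le\deg(i)\le n_u+2\cdot16n_u$.

(2) The move is improving exactly if $x_is_j>(x_j+1)s_i$. If $x_i=x_j+1$, the speeds decide. Otherwise the smaller of the two integers is at most $w+1$, so the larger is at least $(w+2)/(w+1)$ times the smaller. The ratio of any two speeds is at most $1+1/(4w)<(w+2)/(w+1)$. Hence the integers decide.

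(3) By (2), the state $z=0$ is an equilibrium. Suppose that another equilibrium exists. It has both positive and negative entries. If a class contains a positive entry, then by (2) all entries in every faster linked class are positive. Every class except $A_L$ has a faster linked class, so $A_L$ contains a positive entry. In the same way $B_0$ contains a negative entry. The move between these two processors is improving, a contradiction. $\square$

**Proof of Lemma 4.6.** A non-parked processor in class $u$ has value at least $\eta^3\min\{a,b\}\,|z_i|/2$, and
$$\min\{a,b\}\ge\max\{N/n_u,\ 1/L\}.\tag{6}$$
The first term of the maximum gives the second claim.

From $H^2/(ML)\le\eta^{11}N$ and $M\ge LN$ we get $\nu\le\eta^5$. Since $\sum_iz_i=0$, the number $P$ is at most the total deficit. By the second term in (6), that deficit is at most $H+2\eta^8LN\le3\eta^5M\le12\eta^5|A_L|$. Thus $\bar z\le2\eta^8+12\eta^5\le1/8$. $\square$

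**Proof of Lemma 4.7.** We bound the change in value of each processor. Write $y=y^++y^-$.

For a neutral processor, the change is at least $\omega^+y^++\omega^-y^--2(y-1)_+$. This is an equality if $y\le1$, and the expression is nonpositive if $y\ge2$.

A processor with $|z|=1$ loses at most its value, and loses nothing if $y=0$. A processor with $z\ge2$ loses at most $\eta^3a\,y$, because the value at any deviation $z'$ is at least $\eta^3a(z'-1)$. The case $z\le-2$ is symmetric. By convexity, the term $H^2/(ML)$ falls by at most $2\nu/L$ for each migration touching a parked processor in $B_0$. So all these losses are covered by the prices paid.

A processor counted in $D^+$ ends with value at least $\eta^3b$, and its price $\omega^+$ has been paid at least twice. This leaves an additional gain of at least $\omega^++\eta^3b\ge\eta^3/2$. Likewise, a processor counted in $D^-$ leaves an additional gain of at least $b+\eta^3a\ge\eta^3$.

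By Lemma 4.2(2), a migration between a runner and a neutral processor has one of two forms. It goes from a runner in $A_r$ to $A_{r+1}$, or from $B_{r-1}$ to a runner in $B_r$. In both cases it pays exactly $1/L$ more than it earns. Summing all contributions proves the lemma. $\square$

**Proof of Lemma 4.8.** By Lemma 4.6, at least half of every class is neutral. By (3), every non-neutral processor has $F_i\le2p|z_i|$. By (6), a stray processor in class $u$ has price at least $\eta^3\max\{N/n_u,1/L\}$. We also use
$$p\eta=\eta_0q,\qquad p/L\le\eta_0\eta^3q^2,\qquad p\eta^5L\le2\eta_0.$$

*The variable $I$.* Assign an *exit class* to each stray processor.

- From $A_r$ or $B_r$ with $1\le r<L$, the exit is $C_r$.
- From $A_L$ the exit is $A_{L-1}$, and from $B_0$ it is $B_1$.
- From $C_r$ the exit is $A_r$ if $z_i>0$, and $B_r$ if $z_i<0$.

If $z_i>0$, a move from $i$ to a neutral processor of the exit class is improving, by Lemma 4.2(2). If $z_i<0$, the opposite move is improving. The exit class has the same index as the class of $i$. The table in Definition 4.5 then shows that each such migration earns at least $\operatorname{price}(i)/\eta$. By Lemma 4.2(1), the expected number of these migrations is at least $q|z_i|/66$. Hence $\mathbf E[I]\ge qS/(66\eta)=pS/(66\eta_0)$.

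*The variables $D^\pm$.* The number of departures from a processor with $z_i=1$ is binomial, with $w+1\ge2$ trials and some mean $\mu\le1/2$. It equals two with probability at least $\mu^2/8$. For a runner, moves to the next class give $\mu\ge q/66$. For a parked processor, moves to the parked processors of $B_0$ give $\mu\ge2q\nu/33$. Independently, there is no arrival with probability at least $1/2$.

Now take a runner in $B_r$. The class $B_{r-1}$ has at least two neutral processors. Split them into two groups, each containing at least a third of them. Each group sends a task to the runner with probability at least $1-e^{-q/198}$. Independently, the runner has no departure with probability at least $1/2$. Altogether $\mathbf E[D^++D^-]=\Omega(q^2(R+P\nu^2))$.

*The variable $Z$.* By Lemma 4.2(2) and the list of links, every migration is of one of three types.

1. It joins a runner and a neutral processor. These migrations contribute at most $2pR/L$ in expectation.
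2. It goes from a parked processor in $A_L$ to a parked processor in $B_0$. These contribute at most $PH\cdot(2p/M)\cdot(2\nu/L)=4pP\nu^2/L$.
3. It has a stray end.

In the third type, the expected payments for stray ends total at most $2pS$. To bound the payments for the other ends, fix a stray processor $i$ in class $u$. The flow between $i$ and a runner or parked processor is at most $2p|z_i|/n_u$. The prices of all runners and parked processors add up to at most $2U\le2\eta^{11}N$. So the expected payments for such partners of $i$ are at most
$$4p|z_i|\,\eta^{11}N/n_u\le p|z_i|\operatorname{price}(i).$$
Therefore $\mathbf E[Z]\le3pS+4(p/L)(R+P\nu^2)\le3pS+4\eta_0Q$.

*The neutral processors.* A neutral processor $j$ exchanges tasks only with runners and strays. Lemma 4.6 thus gives $F_j\le2p\eta^8$. Counting these migrations at their other ends gives $\sum_{j\text{ neutral}}F_j\le2p(R+LS/\eta^3)$. Hence
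$$\sum_{j\text{ neutral}}F_j^2\le4p^2\eta^8R+4p^2\eta^5LS\le8\eta_0(Q+pS).\qquad\square$$

**Proof of Lemma 4.9.** Both $I$ and $Z/2$ are sums of independent variables in $[0,1]$, one for each task.

Fix $z_0\in\{-1,0,1\}$ and consider the processors with deviation $z_0$. By Lemma 4.2(2), no task moves between two of them. Their departure counts are therefore mutually independent, and independent of their arrival counts. By Lemma 2.1, the family of all $y_i^+$ and $y_i^-$ for these processors is NA. So is the family of all $y_i^+$ and $-y_i^-$. It follows that each of $D^+$, $D^-$ and $Y$ is a sum of NA variables.

For a neutral processor $j$, the count $y_j=y_j^++y_j^-$ is a sum of independent indicators with mean $F_j\le1$. Thus $\Pr[y_j=h]\le F_j^h/h!$, and
$$\mathbf E[e^{(y_j-1)_+}]\le1+F_j^2\sum_{h\ge2}\frac{e^{h-1}}{h!}\le e^{5F_j^2}.$$

Apply Lemma 4.7 and Hölder's inequality with seven factors: one each for $I$, $\eta^3D^+/2$ and $\eta^3D^-/2$, and two each for $Z/2$ and $Y$. With (1) this gives
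$$7\ln\mathbf E\big[e^{-(U(X')-U(x))/7}\big]\le-\tfrac12\mathbf E[I]-\tfrac14\eta^3\mathbf E[D^++D^-]+2\mathbf E[Z]+10\sum_{j\text{ neutral}}F_j^2.$$
By Lemma 4.8, the right side is at most
$$\Big(-\frac1{132\eta_0}+6+80\eta_0\Big)pS+\big(-\Omega(1)+88\eta_0\big)Q.$$
This is nonpositive if the absolute constant $\eta_0$ is small enough. $\square$

**Proof of Lemma 4.10.** Suppose first that $\bar z\ge1$, and let class $u$ attain this average. By (3), the number of migrations touching $u$ is a sum of independent indicators with mean at most $\bar zn_u/2$. With probability $1-e^{-\Omega(N)}$ it is at most $3\bar zn_u/4$. In that event, the average of $|z_i|$ over $u$ is still at least $1/4$ after the round. By Lemma 4.6 we then have $U(X')>\eta^{11}N$, and the claim follows.

Now let $\bar z<1$, so that $F_i\le(|z_i|+1)/4$. Split $U(x)$ into three parts: the total value $U^+$ of the processors with $z_i>0$, the total value $U^-$ of those with $z_i<0$, and $H^2/(ML)$. One part is at least $\eta^{11}N/3$.

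*Case 1: $U^+\ge\eta^{11}N/3$.* For each non-parked processor with $z_i>0$, define
$$K_i=\begin{cases}\mathbf 1[y_i^-=0]&z_i=1,\\ (z_i-1-y_i^-)_+&z_i\ge2.\end{cases}$$
Its old value is at most $az_i$. Its new value is at least $\eta^3aK_i$, whatever the arrivals.

Markov's inequality gives $\Pr[K_i\ge1]\ge1/4$. For $z_i\ge8$, the Chernoff bound gives $\Pr[K_i<z_i/4]\le e^{-\Omega(z_i)}$. Using the first estimate for bounded $z_i$ and the second for large $z_i$, we obtain $\mathbf E[e^{-K_i/7}]\le e^{-\Omega(z_i)}$.

Since $\eta^3a\le1$, Jensen's inequality yields $\mathbf E[e^{-\eta^3aK_i/7}]\le e^{-\Omega(\eta^3az_i)}$. The $K_i$ are independent, so
$$\mathbf E[e^{-U(X')/7}]\le e^{-\Omega(\eta^3U^+)}\le e^{-\Omega(\eta^{14}N)}.$$

*Case 2: $U^-\ge\eta^{11}N/3$.* Repeat the argument with $|z_i|$, $b$ and $y_i^+$ in place of $z_i$, $a$ and $y_i^-$. The $K_i$ are now nonincreasing functions of the arrival counts. They are NA, so the same product bound holds.

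*Case 3: $H^2/(ML)\ge\eta^{11}N/3$.* Here also $H\ge\eta^{11}N/3$. Each parked processor in $B_0$ is untouched with probability at least $1/2$. The indicators of these events are NA, as in the proof of Lemma 4.9. With probability $1-e^{-\Omega(H)}$, at least $H/4$ of these processors remain parked. In that event $U(X')\ge\eta^{11}N/48$, which proves the claim. $\square$
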